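# The Shapley–Folkman Bound Is Sharp for Surrogate Duals with Fewer Constraints Than the Primal

Claude

*Autonomous unpublished manuscript*

*Glover's composite dual replaces the constraints of a mathematical program by $k$ surrogate constraints and adds a Lagrangean term to the objective. This paper determines how much of the duality gap that device can be guaranteed to remove when a continuous separable function is minimized over a box subject to $m$ linear inequalities. If each term is within $\rho$ of its convex envelope, the Lagrangean gap is known to be at most $m\rho$. We construct concave programs whose gap is still exactly $m\rho$ with the best $m-1$ surrogate constraints. It remains so if multipliers of either sign are admitted, as in Glover's overestimating surrogate, or if all cuts from all systems of $m-1$ surrogate constraints are imposed together. More generally, a sequence $D_0,\dots,D_m$ occurs as the composite dual values of a separable program of this kind if and only if it is nondecreasing and $D_k\le D_0+k\rho$ for all $k$. For infinitely many $m$ we also give unit-profit 0–1 knapsack problems of polynomial size, with $m$ constraints, in which any $m-1$ surrogate constraints (without a Lagrangean term) leave a gap of at least $m/4$.*

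SURROGATE duality is attractive because its gaps are never larger than Lagrangean gaps and are sometimes much smaller. Glover [8] placed both approaches inside one dual, which has any number of surrogate constraints and a weighted objective, and characterized the absence of a gap for it. He also proposed negative weights as a way to overestimate the optimum and so bracket it. Those results concern whether a gap occurs. They leave open whether the added constraints give a better guarantee on its size.

Separable programs are the natural test, since they have a classical guarantee. With $m$ linear constraints and terms of nonconvexity at most $\rho$, the Shapley–Folkman argument bounds the Lagrangean gap by $m\rho$. With $m$ surrogate constraints the gap is zero. One might expect the guarantee to fall gradually between these extremes, and in the obvious extremal example it does, by $\rho$ for each surrogate constraint.

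We show that the worst-case gap does not fall at all before the last constraint is added. This is one case of a complete description of the values that Glover's duals can take on separable programs.

## 1. THE PRIMAL PROBLEM AND THE COMPOSITE DUALS

Consider a feasible program

$$P:\quad \min_{x\in X} f(x),\quad\text{subject to}\quad g(x)\le 0,$$

with $m\ge1$ constraints and optimal value $v$. We call $P$ *separable* if $X$ is a product of compact intervals, $g$ is affine, and $f(x)=\sum_i f_i(x_i)$ with each $f_i$ continuous. Its *nonconvexity* is the largest amount by which any $f_i$ exceeds its convex envelope. Adding an affine function to $f_i$ does not change this amount.

For a $k\times m$ matrix $u$ and a vector $z$, write, as in [8],

$$X(u)=\{x\in X: ug(x)\le0\},\qquad s(u,z)=\inf_{x\in X(u)}\{f(x)+zg(x)\}.$$

The *surrogate* and *composite* dual values with $k$ constraints are

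$$S_k=\sup_{u\ge0}s(u,0),\qquad D_k=\sup_{u\ge0,\;z\ge0}s(u,z).$$

Thus $D_0$ is the Lagrangean bound, and the identity matrix gives $S_m=D_m=v$.

Two larger quantities will also be needed. Let $O_k$ be the supremum of $s(u,z)$ over all real $u$ with $k$ rows and all real $z$. The overestimating surrogate of [8, Theorem 4] has value $s(u,-u)$, where $u$ is a single row. Neither it nor its extension to $k$ rows can bracket $v$ unless $O_k\ge v$.

The second quantity uses all the surrogate systems at once. Put

$$E(u)=\{(x,r): x\in X(u),\ r_i\ge f_i(x_i)\text{ for all }i\}.$$

For $k\ge1$, the *closure bound* $H_k$ is the infimum of $\sum_i r_i$ over the intersection of the sets $\operatorname{conv}E(u)$, where $u\ge0$ has $k$ rows. Every point of this intersection satisfies $g(x)\le0$ and $\sum_i r_i+zg(x)\ge s(u,z)$. Also, $s(u,0)$ is at least the Lagrangean value at $u$ for a single row $u$. Hence, for $k\ge1$,

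$$D_0\le S_k\le D_k\le H_k\le v,\qquad D_k\le O_k. \tag{1}$$

Products of vectors are dot products, $\|\cdot\|$ is the maximum norm, and $y^{(l)}$ consists of the first $l$ coordinates of $y$.

## 2. BACKGROUND AND PRELIMINARIES

Greenberg and Pierskalla [9] established the dominance of surrogate over Lagrangean bounds. Karwan and Rardin [11, 12] compared these bounds in integer programming and showed that the composite and multiple surrogate dual functions need not be quasiconcave. Müller et al. [14] gave an algorithm for $S_k$, with examples and computations in which extra surrogate constraints help substantially. In the opposite direction, Crama and Mazzola [5] proved that for multidimensional knapsack problems one surrogate constraint, even with a weighted objective, improves the linear programming bound by at most the largest profit. The bound $H_k$ adapts the $k$-aggregation closure of Bodur et al. [4]; see also [6].

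Aubin and Ekeland [1] applied the Shapley–Folkman lemma [16] to duality gaps. We use the form proved by Udell and Boyd [17]: *a feasible separable program with $k$ constraints and nonconvexity at most $\rho$ has a Lagrangean gap of at most $k\rho$.* They also show by example that their bound is tight. Later refinements [3, 7, 13] concern the same Lagrangean bound. We know of no earlier determination of the worst-case gap of $D_k$ on this class for $1\le k<m$.

The difficulty in making that gap large can be seen geometrically. A system of $m-1$ surrogate constraints leaves a line of values of $g$ unrestricted. To defeat every system, we want a cheap solution on every such line. But the line may be parallel to a column of the constraint matrix, and then moving one variable appears to restore feasibility at a cost of only $\rho$.

Our construction places that variable at the bound which forbids the move. For generic columns, all repairs of a given infeasibility that use fewer than $m$ columns draw on one small set of columns, so all can be forbidden together. We then split the columns into parallel pieces whose lengths admit the intended cheap solutions and no unintended ones.

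Section 3 states the results for separable programs, and Section 4 gives the construction. Section 5 treats 0–1 knapsack problems by an independent argument.

## 3. FUNDAMENTAL RESULTS FOR SEPARABLE PROGRAMS

We begin with the restrictions that follow from earlier work.

**THEOREM 1.** *For a separable program of nonconvexity at most $\rho$,*

$$D_0\le D_1\le\dots\le D_m=v,\qquad D_k\le D_0+k\rho. \tag{2}$$

*Proof.* Appending a zero row to $u$ gives monotonicity. For $u,z\ge0$, the problem defining $s(u,z)$ is feasible and separable, with $k$ constraints and nonconvexity at most $\rho$. Its Lagrangean with multiplier $\mu\ge0$ is the Lagrangean of $P$ with multiplier $z+\mu u$. The bound of [17] therefore gives $s(u,z)\le D_0+k\rho$. ∎

The main result is that there are no other restrictions. By scaling and translating the objective, it suffices to take $\rho=1$ and $D_0=0$.

**THEOREM 2.** *Let $0=d_0\le d_1\le\dots\le d_m$, with $d_k\le k$ for all $k$. There is a separable program with $m$ constraints, piecewise linear terms and nonconvexity at most $1$ such that $D_0=O_0=0$ and*

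$$S_k=D_k=O_k=d_k\qquad(1\le k\le m).$$

*Moreover, $H_k=0$ whenever $k\ge1$ and $d_k=0$. If all the $d_k$ are integers, every term of the objective can be taken concave.*

Taking the sequence $0,\dots,0,m$ and using (1) and (2) gives the following.

**COROLLARY.** *Let $\rho>0$ and $1\le k<m$. Over separable programs with $m$ constraints and nonconvexity at most $\rho$, the maximum of each of*

$$v-S_k,\qquad v-D_k,\qquad v-O_k,\qquad v-H_k$$

*is exactly $m\rho$. A single concave program attains all these maxima for all $k<m$.*

For comparison, the obvious program with Lagrangean gap $m$ consists of $m$ independent pieces:

$$\min_{x\in[0,1]^m}\ \sum_i\min\{2,\,4(1-x_i)\},\quad\text{subject to}\quad x_i\le\tfrac12,\quad i=1,\dots,m.$$

Here $\rho=1$, $D_0=m$ and $v=2m$. Keeping $k$ constraints and pricing the others gives $D_k=m+k$, and the one-row closure already gives $H_1=v$. The program of the corollary has the same Lagrangean gap, yet even its $(m-1)$-row closure gains nothing. In that program, every attempt to overestimate with fewer than $m$ rows also falls short of $v$ by at least $m\rho$ (see Note 1).

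The construction has a purely geometric consequence. The Shapley–Folkman lemma says that a point of $\operatorname{conv}\sum_iQ_i\subset\mathbb R^m$ is a sum of points $q_i\in\operatorname{conv}Q_i$, at most $m$ of which lie outside their sets $Q_i$.

**THEOREM 3.** *For every $m$ there are finitely many sets $Q_i\subset\mathbb R^m$, each a pair of points or a segment, with two properties. Their sum contains the whole boundary of $[-1,1]^m$. Whenever $0=\sum_iq_i$ with $q_i\in\operatorname{conv}Q_i$, at least $m$ of the $q_i$ lie outside $Q_i$.*

Carathéodory's theorem behaves differently. By Bárány and Karasev [2, Theorem 2.1], if a compact set in dimension at least two meets every line through a point, then that point is a convex combination of two members of the set. Theorem 3 shows that even surrounding the point does not reduce the Shapley–Folkman count.

## 4. CONSTRUCTION OF THE EXTREMAL PROGRAMS

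Fix $d_0,\dots,d_m$ as in Theorem 2, and put $n=5m^4$. The indices $j=1,\dots,n$ will be called *directions*. A *pattern* is a vector $\sigma\in\{-1,0,1\}^n$ with at most $m^3$ nonzero entries. It *pins* direction $j$ if $\sigma_j\ne0$. A vector $\tau\in\mathbb R^n$ is *compatible* with $\sigma$ if $\sigma_j\tau_j\le0$ for all $j$.

**DIRECTION LEMMA.** *There are $a_1,\dots,a_n\in\mathbb R^m$ with the following properties, for $1\le l\le m$.*

(i) *Any $l$ of the vectors $a_j^{(l)}$ are linearly independent.*

(ii) *For each nonzero $y\in\mathbb R^l$, one set of at most $(l-1)^2$ directions contains the support of every $\tau$ that has fewer than $l$ nonzero entries and satisfies $\sum_j\tau_ja_j^{(l)}=y$.*

(iii) *For each pattern $\sigma$ there is a vector $t$ with $\sum_jt_ja_j=0$, with $t_j=\sigma_j$ in pinned directions, and with $|t_j|<1$ in all other directions.*

*Proof.* Start with $5m^3$ copies of each unit vector. Within each group of copies, the pinned entries of a pattern have a sum of absolute value at most $m^3$, and at least $4m^3$ entries are unpinned. So (iii) holds with $|t_j|\le1/4$ in unpinned directions. The unpinned vectors contain a basis, and there are finitely many patterns. Hence (iii) survives every sufficiently small perturbation. Choose one that makes all $mn$ coordinates algebraically independent over the rationals. Then (i) holds.

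For (ii), scale $y$ so that one coordinate is $1$. Select solutions $\tau^1,\dots,\tau^s$ of the stated kind for as long as possible, requiring the support of $\tau^h$ to contain a direction $j_h$ that lies in no earlier support. The union of these supports then contains the support of every such solution.

Consider the field generated over the rationals by:

- the other $l-1$ coordinates of $y$;
- the at most $s(l-1)$ nonzero entries of the $\tau^h$;
- the $l(n-s)$ coordinates of the $a_j^{(l)}$ with $j\notin\{j_1,\dots,j_s\}$.

The support of $\tau^h$ avoids $j_{h+1},\dots,j_s$. We can therefore solve successively for $a_{j_1}^{(l)},\dots,a_{j_s}^{(l)}$ within this field. It thus contains $ln$ algebraically independent numbers, so

$$ln\le(l-1)(s+1)+l(n-s).$$

This says $s\le l-1$, and the union of the supports has at most $(l-1)^2$ elements. ∎

For $0\le k<m$, let

$$B_k=\{p\in\mathbb R^m:\ \|p\|=1,\ p_h=0\text{ for }h>k+1\}.$$

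These are the points at which solutions of cost $d_k$ will be placed. Let $R(k,\sigma)$, the *repairable set*, consist of those $y\in\mathbb R^m$ for which

$$\Big(y+\sum_j\tau_ja_j\Big)^{(l)}=0$$

for some $l$ with $k<l\le m$ and some $\tau$ that is compatible with $\sigma$ and has fewer than $l$ nonzero entries.

**PINNING LEMMA.** *There is $\delta>0$ such that, for each $k<m$ and $p\in B_k$, some pattern $\sigma$ satisfies $\operatorname{dist}(p,R(k,\sigma))>3\delta$.*

*Proof.* For $l>k$ we have $p^{(l)}\ne0$. Let $J$ be the union, over these $l$, of the sets that (ii) supplies for $-p^{(l)}$. Then $|J|\le m^3$. For $j\in J$ choose $\sigma_j=\pm1$ with $\sigma_j\,pa_j\le0$, and put $\sigma_j=0$ elsewhere.

Suppose that $l$ and $\tau$ show $p\in R(k,\sigma)$. The support of $\tau$ lies in $J$, so compatibility gives $\tau_j\,pa_j\ge0$ for all $j$. Since $p$ vanishes beyond coordinate $l$,

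$$0=p\Big(p+\sum_j\tau_ja_j\Big)\ge pp>0,$$

a contradiction. Hence $p\notin R(k,\sigma)$.

Each $R(k,\sigma)$ is a finite union of polyhedral cones and is therefore closed. Thus $\max_\sigma\operatorname{dist}(p,R(k,\sigma))$ is a positive continuous function of $p$ on the compact set $B_k$, and a suitable $\delta$ exists. ∎

For each $k<m$, choose a finite subset of $B_k$ that comes within $\delta$ of every point of $B_k$. Each chosen point defines a *marker* $c$, with level $k_c=k$, position $p_c$, and a pattern $\sigma^c$ supplied by the lemma. Add one marker of level $m$, with $p_c=0$ and $\sigma^c=0$. Let $C_j$ be the set of markers whose patterns do not pin $j$.

We now introduce variables $x_i\in[-1,1]$, each belonging to a direction $j(i)$.

*Ordinary variables.* Direction $j$ has one variable $(j,\omega)$ for each subset $\omega\subseteq C_j$. For these variables put $\kappa_i=1$.

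*Special variables.* For each marker $c$, choose $\lceil d_{k_c}\rceil$ distinct directions that it does not pin, and create a variable $(j,c)$ in each. Give these variables numbers $\kappa_i\in(0,1]$ with sum $d_{k_c}$. If $d_{k_c}$ is an integer, all these numbers equal $1$.

Each marker $c$ determines a vector $x^c$. If $c$ pins $j$, every variable in direction $j$ has the value $\sigma_j^c$. Otherwise

$$x^c_{(j,\omega)}=\begin{cases}+1,&c\in\omega,\\-1,&c\notin\omega,\end{cases}\qquad x^c_{(j,c')}=\begin{cases}0,&c'=c,\\1,&c'\ne c.\end{cases}$$

The *rest values* of an ordinary variable are $\pm1$, and those of a special variable are $\pm1$ and $0$. A variable at any other value is *loose*. For a vector $\lambda$ of lengths, one for each variable, write

$$A(\lambda)x=\sum_i\lambda_ix_ia_{j(i)}.$$

**RIGIDITY LEMMA.** *There are a strictly positive vector $\lambda$ and a number $\gamma>0$ such that $A(\lambda)x^c=0$ for all $c$ and the following holds. Let $F$ be the set of directions in which $x$ has a loose variable. If $|F|<l\le m$ and $\|(A(\lambda)x)^{(l)}\|\le\gamma$, then, for some marker $c$, either $x$ or $-x$ agrees with $x^c$ in all directions outside $F$.*

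*Proof.* Let $\Lambda$ be the linear space of all $\lambda$ with $A(\lambda)x^c=0$ for every $c$. We first find a positive member.

Let $t^c$ be given by (iii) for $\sigma^c$. Give each special variable a small positive length. Let $\beta_j$ be the total of these lengths in direction $j$, and let $e_{jc}$ be the sum of $\lambda_ix_i^c$ over the special variables of that direction. For small enough lengths, $\beta_j<1$ and

$$\alpha_{jc}=(t_j^c-e_{jc})/(1-\beta_j)\in(-1,1)\qquad(c\in C_j).$$

Set

$$\lambda_{(j,\omega)}=(1-\beta_j)\prod_{c\in\omega}\frac{1+\alpha_{jc}}2\prod_{c\in C_j\setminus\omega}\frac{1-\alpha_{jc}}2 .$$

The lengths in direction $j$ sum to $1$, and $\sum_{j(i)=j}\lambda_ix_i^c=t_j^c$ whether or not $c$ pins $j$. So this positive vector lies in $\Lambda$.

For each pair $l,F$ with $|F|<l\le m$, use (i) to fix $\nu\in\mathbb R^m$ that vanishes beyond coordinate $l$ and has $\nu a_j=0$ exactly for $j\in F$. For each assignment $\xi$ of rest values to the variables in directions outside $F$, define the linear form

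$$\Phi(\lambda)=\sum_{j(i)\notin F}\lambda_i\,\xi_i\,\nu a_{j(i)}.$$

We claim that if $\Phi$ vanishes on $\Lambda$, then $\xi$ or $-\xi$ is the restriction of some $x^c$.

If $\Phi$ vanishes on $\Lambda$, there are vectors $\nu_c$ such that $\Phi(\lambda)=\sum_c\nu_cA(\lambda)x^c$ for all $\lambda$. Comparing coefficients gives

$$\xi_i\,\nu a_j=\sum_cx_i^c\,\nu_ca_j\qquad(j=j(i)\notin F). \tag{3}$$

Fix $c$, and take $j\notin F$ not pinned by $c$. Every other marker gives equal values to the variables $(j,\{c\})$ and $(j,\emptyset)$, while $c$ gives them $+1$ and $-1$. Subtracting their equations (3) yields $\nu_ca_j=\theta\,\nu a_j$ for some $\theta\in\{-1,0,1\}$. There are at least $n-m-m^3\ge3m$ such directions, so $m$ of them share one value $\theta_c$. By (i), $\nu_c=\theta_c\nu$. Dividing (3) by $\nu a_j$ now gives

$$\xi_i=\sum_c\theta_cx_i^c\qquad(j(i)\notin F). \tag{4}$$

Some $\theta_c$ is nonzero, because ordinary variables have $\xi_i=\pm1$. Suppose $\theta_c$ and $\theta_{c'}$ are both nonzero, with $c\ne c'$. Since $n>m+2m^3$, some $j\notin F$ is pinned by neither marker. On the four variables $(j,\omega)$ with $\omega\subseteq\{c,c'\}$, the right side of (4) takes two values that differ by $4$. This is impossible, and the claim follows.

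There are finitely many forms $\Phi$, and the positive members of $\Lambda$ form a nonempty relatively open set. Choose a positive $\lambda\in\Lambda$ at which every form not identically zero on $\Lambda$ is nonzero. Choose $\gamma>0$ so that $\gamma\sum_h|\nu_h|<|\Phi(\lambda)|$ for all those forms.

Given $x$ as in the statement, let $\xi$ be its restriction to the directions outside $F$. Then $|\Phi(\lambda)|=|\nu A(\lambda)x|\le\gamma\sum_h|\nu_h|$. So $\Phi$ vanishes on $\Lambda$, and the claim applies. ∎

Next we move the markers to their positions. There is a vector $\mu$ with $A(\mu)x^c=p_c$ for every $c$. To obtain it, write $p_c=\sum_jb_{jc}a_j$ using only directions not pinned by $c$. Starting from zero, add $b_{jc}/2$ to $\mu_{(j,\{c\})}$ and subtract it from $\mu_{(j,\emptyset)}$. This adds $b_{jc}a_j$ to $A(\mu)x^c$ and affects no other marker.

Choose $K>0$ so large that $K\lambda+\mu$ is strictly positive and $K\gamma\ge3\delta+\|A(\mu)x\|$ throughout the cube. Introduce further variables $w\in[-1,1]^m$, and put

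$$y(x,w)=A(K\lambda+\mu)x+\delta w,\qquad\text{so that}\qquad y(x^c,w)=p_c+\delta w. \tag{5}$$

Choose $M\ge1$ so large that changing every $x_i$ by at most $1/M$ changes $y$ by at most $\delta$. Define

$$\varphi_i(t)=\min\{1,\ M(1-|t|),\ \kappa_i+M|t|\},\qquad \varphi(x)=\sum_i\varphi_i(x_i).$$

Each $\varphi_i$ is even, takes values in $[0,1]$, and vanishes at $\pm1$. Its convex envelope is therefore zero. It is concave if $\kappa_i=1$. We call $\varphi$ the *cost*. By construction $\varphi(\pm x^c)=d_{k_c}$, and each direction contributes at most $1$ to this cost.

**COST LEMMA.** *If $1\le l\le m$ and $\|y(x,w)^{(l)}\|\le\delta$, then $\varphi(x)\ge d_l$.*

*Proof.* A variable with $\varphi_i(x_i)<1$ lies within $1/M$ of a rest value at which $\varphi_i$ is no larger. Move every such variable to that value, and keep the names $x,y$ for the result. The cost has not increased, $\|y^{(l)}\|\le2\delta$, and every loose variable now costs $1$. Let $F$ be the set of directions containing loose variables. If $|F|\ge l$, then $\varphi(x)\ge l\ge d_l$.

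Suppose $|F|<l$. By (5) and the choice of $K$, we have $\|(A(\lambda)x)^{(l)}\|\le\gamma$. After changing the sign of $(x,w)$ if necessary, the rigidity lemma shows that $x$ agrees with some $x^c$ outside $F$. Hence

$$y=p_c+\delta w+\sum_j\tau_ja_j,\qquad \tau_j=\sum_{j(i)=j}(K\lambda_i+\mu_i)(x_i-x_i^c).$$

The support of $\tau$ lies in $F$. Moreover, $\tau$ is compatible with $\sigma^c$, because in a pinned direction every $x_i^c$ equals the bound $\sigma_j^c$.

Let $y'$ be $y^{(l)}$ padded with zeros. If $k_c<l$, the point $p_c+\delta w-y'$ belongs to $R(k_c,\sigma^c)$. It is also within $3\delta$ of $p_c$, contrary to the choice of $\sigma^c$. Therefore $k_c\ge l$.

Each direction in $F$ costs at least $1$ under $x$ and at most $1$ under $x^c$, and the two vectors agree elsewhere. Thus $\varphi(x)\ge d_{k_c}\ge d_l$. ∎

*Proof of Theorem 2.* Let $X$ be the cube of all $(x,w)$. With $y=y(x,w)$ and $y_{m+1}=0$, define

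$$f=\varphi(x)+(m/\delta)\,y_1,\qquad g_h=y_{h+1}-y_h\quad(h=1,\dots,m).$$

The marker of level $m$, with $w=0$, is feasible. Each term of $f$ is a linear function or a linear function plus some $\varphi_i$. So the program is separable, with nonconvexity at most $1$, and its terms are concave when the $d_k$ are integers.

*Lower bounds.* Since $\sum_hg_h=-y_1$, giving every constraint the Lagrange multiplier $m/\delta$ leaves the objective $\varphi\ge0$. Hence $D_0\ge0$. For $k\ge1$, take the $k$ surrogate constraints

$$g_1\le0,\quad\dots,\quad g_{k-1}\le0,\qquad g_k+\dots+g_m\le0. \tag{6}$$

They say that $y_1\ge\dots\ge y_k\ge0$. If $y_1\ge\delta$, then $f\ge m\ge d_k$. Otherwise $\|y^{(k)}\|\le\delta$, and the cost lemma gives $f\ge d_k$. Thus $S_k\ge d_k$.

*Upper bounds.* Write $g=Gy$, and let $u$ be any real matrix with $k$ rows, $0\le k\le m$. If $k<m$, the $k$ equations $uGp=0$ have a solution $p\in B_k$, because $B_k$ is the unit sphere of a space of dimension $k+1$. We can write $p=p_c+\delta w$, with $c$ of level $k$ and $\|w\|\le1$. If $k=m$, take the marker of level $m$ and $w=0$.

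In either case both points $\pm(x^c,w)$ satisfy $ug=0$. They have cost $d_k$ and opposite values of $y$. For every real $z$, the average of $f+zg$ over these two points is therefore $d_k$. This proves $O_k\le d_k$, and the asserted equalities for $S_k$, $D_k$ and $O_k$ follow.

Finally, suppose $k\ge1$ and $d_k=0$. Every $\varphi_i$ vanishes at the two points, so each term of $f$ takes opposite values there. The origin thus lies in $\operatorname{conv}E(u)$ for every $u$. Hence $H_k\le0$, and (1) gives equality. ∎

*Proof of Theorem 3.* Use the sequence $0,\dots,0,m$. Take the pairs $\{\pm(K\lambda_i+\mu_i)a_{j(i)}\}$, together with the segment $[-\delta,\delta]$ on each coordinate axis. For a marker of level $m-1$, all entries of $x^c$ are $\pm1$. By (5) the sum of the sets contains $B_{m-1}$, the boundary of the cube. A representation of the origin is a point with $y(x,w)=0$. The cost lemma gives $\varphi(x)\ge m$, so at least $m$ of the $x_i$ differ from $\pm1$. ∎

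The multipliers in (6) are 0–1 vectors with disjoint supports. For them, the two points found above have $y_1=0$, so they are optimal for the surrogate problem and satisfy $ug=0$. Every sequence in Theorem 2 is thus attained even under the disjointness and complementary slackness restrictions discussed in [8].

The construction uses a very large number of variables, but $5m^4+m$ suffice if concavity is not required (see Note 2).

## 5. MULTIPLE SURROGATE CONSTRAINTS IN 0–1 PROGRAMMING

The preceding programs use steep terms and large coefficients. A gap proportional to $m$ also occurs in small explicit integer programs.

Consider the *unit-profit knapsack problem*: select as many items as possible subject to $m$ capacity constraints with nonnegative weights. Here relaxations give upper bounds, and the weighted objective is the number of items less $zg(x)$, with $z\ge0$. A basic solution of the linear programming relaxation has at most $m$ fractional variables. Rounding them down shows that the Lagrangean gap, and hence every surrogate gap, is less than $m$.

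**THEOREM 4.** *Let $m=q+1$, where $q\ge7$ is a prime congruent to $3$ modulo $4$. There is a unit-profit knapsack problem with $m$ constraints, $O(m^3)$ items and integer data polynomially bounded in $m$, such that every relaxation by $m-1$ surrogate constraints exceeds the optimum by at least $m/4$. The same holds for $m-2$ surrogate constraints with a weighted objective.*

*Proof.* For $i,l\in\{1,\dots,q\}$, write $i\to l$ if $l-i$ is a nonzero square modulo $q$. We use the standard properties of this Paley tournament [15]. Exactly one arrow joins any two distinct indices. Each index has $(q-1)/2$ successors, and any two distinct indices have $(q-3)/4$ common successors.

Put $\varepsilon=1/(40q)$ and $T=160q^2$. There are $T$ *light* items of each type $i$, and one *heavy* item for each $l$. Constraint $0$ limits the number of light items to $T+\frac12$. Constraint $l\ge1$ has capacity $1$ and the following weights.

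| Item | Weight in constraint $l$ |
|---|---|
| light, of type $i$ with $i\to l$ | $0$ |
| light, of type $i$ with $l\to i$ | $1/(2T)$ |
| light, of type $l$ | $(1+\varepsilon)/T$ |
| heavy item $l$ | $1-2\varepsilon^2$ |
| any other heavy item | $0$ |

Clearing denominators gives polynomially bounded integers. Let $g_l$ be load less capacity.

*The relaxations.* For $i\ge1$, let $x^i$ select all light items of type $i$ and the heavy items $l$ with $i\to l$. It has $T+(q-1)/2$ items, and

$$g_i(x^i)=\varepsilon,\qquad g_l(x^i)=-2\varepsilon^2\ \text{ if }i\to l,\qquad g_l(x^i)=-\tfrac12\ \text{ if }l\to i\text{ or }l=0.$$

Let $x^0$ select $T/q+1$ light items of each type. It has $T+q$ items, and $g_0(x^0)=q-\frac12$. Its load in each other constraint is

$$\Big(\frac1q+\frac1T\Big)\Big(\frac{q+3}4+\varepsilon\Big)<\frac12.$$

These values give

$$g(x^i)+2\varepsilon\,g(x^j)\le0\qquad\text{if }i\to j,\text{ or if }i\ge1\text{ and }j=0.$$

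Every pair among $x^0,\dots,x^q$ occurs here. A surrogate constraint can therefore exclude at most one of these $m$ points, and one of them survives any $m-1$ surrogate constraints. For $m-2$ constraints and a weighted objective, treat $zg\le0$ as one more constraint. In both cases the bound is at least $T+(q-1)/2$.

*The optimum.* Let a feasible selection have $N\le T$ light items and $b\le q$ heavy items. If $N\le T-q$, it has at most $T$ items. Otherwise $N>(1-\varepsilon/4)T$. By constraint $i$, the share of type $i$ among the selected light items is then at most

$$\frac1{(1+\varepsilon)(1-\varepsilon/4)}\le1-\frac\varepsilon2.$$

Draw two selected light items uniformly and independently. Their types differ with probability at least $\varepsilon/2$.

If heavy item $l$ is selected, constraint $l$ allows at most $4\varepsilon^2T$ light items whose type does not point to $l$. Their share is at most $5\varepsilon^2$. Given that the two types differ, both therefore point to $l$ with probability at least

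$$1-\frac{10\varepsilon^2}{\varepsilon/2}=1-20\varepsilon.$$

Summing over the selected heavy items gives $b(1-20\varepsilon)\le(q-3)/4$. Since $20\varepsilon b\le\frac12$ and $(q-3)/4$ is an integer, $b\le(q-3)/4$.

The optimum is thus at most $T+(q-3)/4$, and the gap is at least $(q-1)/2-(q-3)/4=m/4$. ∎

## 6. CONCLUSIONS

For separable programs with linear constraints, the inequalities (2) are the only general relations among the values of Glover's composite duals. With fewer than $m$ surrogate constraints, the worst-case gap equals that of the Lagrangean dual. Neither multipliers of arbitrary sign nor the simultaneous use of all surrogate systems changes it. A better guarantee must therefore use more about the program than its number of constraints and its nonconvexity.

For unit-profit knapsack problems and the stated values of $m$, the worst-case gap with $m-1$ surrogate constraints lies between $m/4$ and $m$. We have not determined the exact constant there. Nor have we determined whether the concave programs of Theorem 2 can be given polynomially many variables.

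## NOTES

1. The failure of overestimation requires an infinite set $X$. If $X$ is finite, choose a row $u\ge0$ with $ug(x)\ne0$ whenever $g(x)\ne0$. Then $s(tu,-tu)\ge v$ for all large $t$.

2. Replace the variables of direction $j$ by the single variable $t_j=\sum_{j(i)=j}(K\lambda_i+\mu_i)x_i$. Charge for it the least value of $\sum_{j(i)=j}\varphi_i(x_i)$ consistent with $t_j$. This charge is continuous, piecewise linear, nonnegative, and zero at both ends of its interval. It is at most $1$, since any $t_j$ can be produced with at most one variable away from $\pm1$. No value $s(u,z)$ changes, and the argument for $H_k$ still applies.

3. The use in Section 5 of points no two of which can be excluded by one inequality follows the hiding-set method of Kaibel and Weltge [10]. Counting by transcendence degree, and enforcing equations through a large multiple as in (5), are standard devices.
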